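# Random Feature Models with Learnable Activation Functions Learn at the Rate of the Unknown Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with Random Feature models with Learnable Activation Functions (RFLAF). Ma, Yang and Yang (2025) obtain excess risk $\epsilon$ from $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-1})$ basis functions, and leave open a sample bound that uses the kernel spectrum. We prove such a bound. Let $D$ bound the effective dimension of the kernel of the unknown activation. For Gaussian weights, $\tilde O(D/\epsilon)$ samples suffice, in every dimension and for every input distribution. Up to logarithms, this is the rate available when the activation is known. For arbitrary weight distributions the bound is $\tilde O(D/\epsilon+\epsilon^{-3/2})$, and both terms are necessary. The learned model has $\tilde O(\epsilon^{-1/2})$ basis functions and $O(D\log D)$ random features, drawn from a distribution computed from the data.

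## 1 INTRODUCTION

A random feature model replaces a kernel by finitely many randomly drawn neurons (Rahimi and Recht, 2007). When the activation is fixed, the effective dimension of the kernel governs both the sample size and the number of features (Bach, 2017; Rudi and Rosasco, 2017; Li et al., 2021). RFLAF, introduced by Ma et al. (2024), also learns the activation.

The main theorem of Ma et al. (2025, Theorem 3.2) extends the bound on the number of features to RFLAF. Its sample size, however, is $\tilde O(\epsilon^{-3})$ for every spectrum, and its sampling distribution depends on the unknown activation. Those authors leave a spectral analysis of the sample size open and identify the nonconvexity of the model as the obstacle. We therefore ask:

*How many additional samples does it cost not to know the activation?*

Our contributions are the following.

- For Gaussian weights and their scale mixtures, the cost is a polylogarithmic factor, independent of the dimension.
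- For arbitrary weights, the cost is an additional $\tilde O(\epsilon^{-3/2})$ samples. Lower bounds match both results up to logarithms.
- One algorithm attains both bounds. It lowers the grid number to $\tilde O(\epsilon^{-1/2})$, and its width is governed by the true kernel, which it does not know.

Section 2 gives the setting, Section 3 the results, and Section 4 the algorithm. Related work is in Appendix A, and the proofs are in Appendices B and C.

## 2 PRELIMINARIES

### 2.1 Target Function Class

Let $\mathcal S$ be the set of 1-Lipschitz functions on $\mathbb R$ that vanish outside $[-1,1]$. Given a probability measure $\mu$ on $\mathbb R^d$, the targets are
$$f^*(x)=\mathbb E_{w\sim\mu}[\sigma^*(w^\top x)v^*(w)],\qquad \sigma^*\in\mathcal S,\quad \mathbb E_\mu[v^*(w)^2]\le1. \tag{1}$$
Other compact supports and Lipschitz constants reduce to this case by rescaling. We assume no continuity of $v^*$.

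We call $\mu$ a *Gaussian scale mixture* if it is the law of $\varrho Ag$, where $g$ is standard Gaussian, $A$ is a fixed matrix, and $\varrho\ge0$ is independent of $g$. This includes the multivariate Student and Cauchy laws, and the choice $N(0,I_d)$ of Ma et al. (2024).

### 2.2 Random Feature Models with Learnable Activation Functions

For $\lambda\in(0,1]$, set
$$h=\frac{\sqrt\lambda}{3},\qquad N=1+\Big\lceil \frac2h\sqrt{\log(1/h)}\Big\rceil,\qquad \Delta=\frac2{N-1},\qquad \kappa=\frac{\Delta}{h\sqrt{2\pi}}.$$
The basis functions are $B_k(z)=e^{-(z-c_k)^2/2h^2}$ with $c_k=-1+(k-1)\Delta$, and $\sigma_a=\sum_{k=1}^Na_kB_k$. A weighted RFLAF of width $s$ is
$$f(x)=\sigma_a(x^\top W)Qv,$$
where $W\in\mathbb R^{d\times s}$ contains the features and the diagonal matrix $Q$ contains their importance weights. We take $a$ in the polytope
$$\mathcal A=\{a:\ a_1=a_N=0,\ |a_{k+1}-a_k|\le\kappa\Delta\}=\{(\kappa\sigma(c_k))_k:\sigma\in\mathcal S\}.$$
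Throughout, $C$ denotes absolute constants and $|\cdot|$ the Euclidean norm.

**Lemma 2.1.** *If $\sigma\in\mathcal S$ and $a_k=\kappa\sigma(c_k)$, then*
$$\|\sigma_a-\sigma\|_\infty\le\sqrt\lambda,\qquad \|\sigma_a\|_\infty\le2,\qquad \|a\|_1\le 1/h,\qquad |\sigma_a(z)|+|\sigma_a'(z)|\le Ce^{-|z|}.$$

### 2.3 Effective Dimension

We observe $2n$ independent examples. The inputs of the two halves are $X$ and $X'$. Put $\gamma=n\lambda$, and for a positive semidefinite (PSD) matrix $K$ define
$$\mathrm{df}_\gamma(K)=\operatorname{Tr}[K(K+\gamma I)^{-1}],\qquad \mathrm{df}=\mathrm{df}_\gamma .$$
We write $K[S]$ for the principal submatrix on $S$.

The true kernel is $\mathbb E_\mu[\sigma^*(w^\top x)\sigma^*(w^\top x')]$. Let $K_*$ be its Gram matrix and $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of its integral operator. Its empirical and population effective dimensions are
$$d_*^\lambda=\mathrm{df}(K_*[X]),\qquad \mathcal N(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}\le\frac1\lambda .$$
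Ma et al. (2025) use the corresponding quantity $d^\lambda_{\widetilde K}$ of an approximation $\tilde\sigma$ to $\sigma^*$. When $\|\tilde\sigma-\sigma^*\|_\infty^2\le\lambda$, each of $d_*^\lambda$ and $d^\lambda_{\widetilde K}$ is at most twice the other plus 2 (see Step 4 of Appendix B.1).

## 3 THEORETICAL RESULTS

### 3.1 Learning with the Squared Error Loss

**Assumption 3.1.** We have $y=f^*(x)+\varepsilon$, with $f^*$ as in (1) and $\mathbb E[e^{t\varepsilon}\mid x]\le e^{t^2/2}$ for all real $t$. The distribution of $x$ is arbitrary.

After rescaling, this covers Gaussian noise and bounded labels. The excess risk is
$$\mathcal E(f)=\mathbb E(f(x)-y)^2-\mathbb E(f^*(x)-y)^2=\mathbb E(f(x)-f^*(x))^2 .$$

Draw a pool $w_1,\dots,w_M$ from $\mu$, with $M=n^6$. It is used only in training, as a substitute for integration over $\mu$. Define
$$\Phi_a=M^{-1/2}\big(\sigma_a(w_j^\top x_i)\big)_{i\le2n,\,j\le M},\qquad \widehat K_a=\Phi_a\Phi_a^\top .$$
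We learn the activation by least squares under a constraint on its effective dimension:
$$\min_{a\in\mathcal A,\ |v|\le1}\ \sum_{i\in X}\big((\Phi_av)_i-y_i\big)^2\quad\text{subject to}\quad \mathrm{df}(\widehat K_a[X])\le5D. \tag{2}$$
The feasible set is compact and contains zero, so a minimizer exists. Algorithm 1 solves (2) and then uses leverage weighted sampling to return an RFLAF $\hat f$ of width
$$s=\lceil440\,D\log(3000D/\delta)\rceil .$$

**Theorem 3.2.** *There is an absolute constant $c$ with the following property. Let Assumption 3.1 hold. Let $\lambda\in(0,1]$, $\delta\in(0,1)$, $D\ge1$ and $\Lambda=\log(8n/\delta)$. Put $\Gamma=0$ if $\mu$ is a Gaussian scale mixture, and $\Gamma=N$ otherwise. Suppose that*
$$n\lambda\ \ge\ \Lambda^c\,(D+\Gamma). \tag{3}$$
*Then, outside an event of probability $\delta$, the inequality $d_*^\lambda\le D$ implies*
$$\mathcal E(\hat f)\le\Lambda^c\lambda. \tag{4}$$
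*If $D\ge4\mathcal N(\lambda)+1$, then (4) holds with probability at least $1-\delta$.*

To reach risk $\epsilon$, take $\lambda$ smaller than $\epsilon$ by a polylogarithmic factor, take $D=4\mathcal N(\lambda)+1$, and use $\mathcal N(\lambda)\le(\epsilon/\lambda)\mathcal N(\epsilon)$. This gives two corollaries, in which $\tilde O$ hides powers of $\log(1/\epsilon\delta)$ and nothing that depends on $d$.

**Corollary 3.3 (Gaussian weights).** *For a Gaussian scale mixture, excess risk $\epsilon$ is attained with probability $1-\delta$ with*
$$n=\tilde O\Big(\frac{1+\mathcal N(\epsilon)}{\epsilon}\Big),\qquad s=\tilde O(1+\mathcal N(\epsilon)),\qquad N=\tilde O(\epsilon^{-1/2}).$$

**Corollary 3.4 (Arbitrary weights).** *For every $\mu$, the same holds with $n=\tilde O(\mathcal N(\epsilon)/\epsilon+\epsilon^{-3/2})$.*

For finite rank, exponential decay and polynomial decay, $\mathcal N(\lambda)$ is respectively $O(1)$, $O(\log(1/\lambda))$ and $O(\lambda^{-1/t})$. Table 1 lists the consequences.

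**Table 1.** Sample size and width for excess risk $\epsilon$, with logarithms omitted.

| Spectrum | $n$, Ma et al. (2025) | $n$, any $\mu$ | $n$, Gaussian $\mu$ | $s$, all three |
|---|---|---|---|---|
| finite rank or exponential | $\epsilon^{-3}$ | $\epsilon^{-3/2}$ | $\epsilon^{-1}$ | $1$ |
| $\lambda_i=O(i^{-t})$, $t>1$ | $\epsilon^{-3}$ | $\epsilon^{-1-1/t}+\epsilon^{-3/2}$ | $\epsilon^{-1-1/t}$ | $\epsilon^{-1/t}$ |
| no assumption | $\epsilon^{-3}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |

### 3.2 Lower Bounds

**Theorem 3.5.** *Let the noise be standard Gaussian, and consider any estimator based on $n$ examples. There is an absolute $c_0>0$ such that:*

1. *Fix $\mu$, $\sigma^*$ and the input distribution. For every $r\ge1$, some $v^*$ in (1) forces expected excess risk at least $c_0\min(\lambda_r,r/n)$.*
2. *Let $d=1$, let $\mu$ be the point mass at 1, and let $x$ be uniform on $[-1,1]$. Then every kernel has rank at most one, yet some target forces expected excess risk at least $c_0n^{-2/3}$. Moreover, for any $N$ basis functions, there is a target for which every RFLAF with features from $\mu$ has excess risk at least $c_0N^{-2}$.*

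Thus each new sample size in Table 1 is optimal in the worst case, up to logarithms. To see this, let $\mu=N(0,I_r)$, let $x$ be uniform on the coordinate vectors, and let $\sigma^*$ be odd. The kernel then has $r$ equal eigenvalues, which can be made of order $r^{-t}$ for any $t\ge1$ by scaling $\sigma^*$. Part 1 gives risk of order $n^{-t/(t+1)}$ for $r=\lceil n^{1/(t+1)}\rceil$, and $1/n$ for $r=1$. Part 2 supplies the term $\epsilon^{-3/2}$.

### 3.3 Discussions of the Main Results

**Comparison with previous results.** The bound of Ma et al. (2025) gives risk $\tilde O(n^{-1/3})$. Theorem 3.2 gives $\tilde O(n^{-1/2})$ with no spectral assumption. For Gaussian weights it gives $\tilde O(n^{-t/(t+1)})$ under polynomial decay and $\tilde O(1/n)$ under exponential decay.

Their Theorem 4.1 does compute a sampling distribution from data, but its width depends on the effective dimension of a fitted kernel. Here the width is controlled by the true kernel.

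**Interpretation of the bounds.** Counting parameters charges $N/n$ for the activation, and Theorem 3.5 shows that some $\mu$ require this. Gaussian weights avoid the charge for two reasons.

First, averaging the kernel over dilations of $w$ increases its effective dimension by only logarithmic factors, in any dimension. Second, a Fourier transform in the dilation variable splits the averaged kernel into features from a dictionary that does not depend on the activation. The activation only sets their weights, and about $D$ of these features suffice. Convexity of the hypothesis class is never used.

**Limitation of the results.** Our estimator differs from that of Ma et al. (2025), chiefly through the constraint in (2). Like theirs, the guarantee concerns a global minimizer of a nonconvex problem, and we claim no running time. The pool size and the logarithmic factors are not optimized. We treat only the squared loss. We prove no lower bound on $s$, and none on $N$ for Gaussian weights.

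## 4 ALGORITHM

**Algorithm 1** (input: the data, $\lambda$, $D$, $\delta$).

1. Draw the pool and find a minimizer $(\hat a,\hat v_0)$ of (2). Put $\hat f_0=\Phi_{\hat a}\hat v_0$.
2. Let $\gamma'$ be the smallest number $\ge\gamma$ with $\mathrm{df}_{\gamma'}(\widehat K_{\hat a}[X'])\le11D$.
3. With $b_j=M^{-1/2}\sigma_{\hat a}(X'w_j)$, compute
$$\ell_j=b_j^\top(\widehat K_{\hat a}[X']+\gamma'I)^{-1}b_j,\qquad q_j=\frac{\ell_j}{22D}+\frac1M\Big(1-\frac{\sum_i\ell_i}{22D}\Big).$$
4. Draw $j_1,\dots,j_s$ independently from $q$. Set $W=[w_{j_1},\dots,w_{j_s}]$ and $Q=\operatorname{diag}((Mq_{j_k})^{-1/2})$.
5. Return $\hat f(x)=\sigma_{\hat a}(x^\top W)Q\hat v$, where $\hat v$ minimizes
$$|\sigma_{\hat a}(X'W)Qv-\hat f_0[X']|^2+\gamma's|v|^2 .$$

Since $\sum_j\ell_j\le11D$, we have $q_j\ge1/(2M)$, so the importance weights are at most $\sqrt2$. The labels of the second half are not used.

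## 5 CONCLUSION

We have determined the worst-case sample complexity of RFLAF regression, up to logarithms, for the standard spectral regimes. An unknown Lipschitz activation can impose the rate $n^{-2/3}$ in general, while for Gaussian weights it costs only logarithmic factors. Attaining these rates with an efficiently trained RFLAF remains open.

# Supplementary Materials

## A RELATED WORK

**Random features for a fixed kernel.** Caponnetto and De Vito (2007) give optimal rates in terms of the effective dimension. Rudi and Rosasco (2017), Li et al. (2021) and Wang (2026) obtain fast rates with random features. Leverage weighted sampling of features is due to Bach (2017) and Avron et al. (2017). In all these works the feature map is known.

**Learning the kernel or the activation.** Koltchinskii and Yuan (2010) and Suzuki (2011) prove fast rates for a given finite list of kernels. Zucker et al. (2025) obtain dimension-free rates, governed by the smoothness of an unknown activation, in an attention model. The closest work is Ma et al. (2025). We take from it the order of operations in Algorithm 1: fit on a pool, resample by leverage, and refit.

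**Tools.** We use Maurey's idea of sparsifying by sampling and the double sample of Vapnik and Chervonenkis. The Hermite expansion of Gaussian kernels is standard (see Daniely et al., 2016). The lower bounds are classical constructions (Stone, 1982; Tsybakov, 2009), included to establish sharpness. The main new ingredients are Lemmas C.4 and C.5 and Proposition B.1.

## B PROOFS OF THE MAIN THEOREMS

**Conventions.** The letter $L$ denotes a quantity $C\Lambda^C$ that may change between occurrences and never depends on $c$. We write $A\lesssim B$ for $A\le LB$. The constant $c$ is chosen last. By (3), we may therefore assume that $\gamma/(D+\Gamma)$, and hence $n$, exceeds each $L$ that occurs.

A symmetric matrix of order at most $2n$ is *negligible* if its entries are $\lesssim n^{-2}$ in absolute value. Its operator norm is then $\lesssim1/n$ and its trace norm is $\lesssim1$.

We use Bernstein's inequality in the following form. If $Y$ is a sum of independent variables in $[0,b]$, then with probability at least $1-2e^{-u}$,
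$$\tfrac12\mathbb EY-Cbu\le Y\le2\mathbb EY+Cbu. \tag{5}$$

### B.1 Proof of Theorem 3.2

We use eight events, each failing with probability at most $\delta/8$. Functions are identified with their vectors of values at the $2n$ inputs, and $|\cdot|_X$ is the norm restricted to $X$.

Let $K_a$ be the Gram matrix of $\sigma_a$ under $\mu$. Apply Hoeffding's inequality to the $4n^2N^2$ functions $w\mapsto B_k(w^\top x_i)B_l(w^\top x_j)$. Since $\|a\|_1^2\le9/\lambda$, this gives the first event:
$$\sup_{a\in\mathcal A}\max_{i,j}|(\widehat K_a-K_a)_{ij}|\le \frac{C\sqrt{\Lambda}}{\lambda n^3}\le n^{-2}. \tag{6}$$
Let $\varepsilon\in\mathbb R^{2n}$ be the noise on $X$, extended by zero. The second event is $|\varepsilon|^2\lesssim n$.

A *dictionary* is a finite subset of $[-1,1]^{2n}$. For nonnegative weights $\theta$ on a dictionary, put $H_\theta=\sum_\psi\theta_\psi\psi\psi^\top$. The following is proved in Appendix C.3.

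**Proposition B.1.** *Fix inputs and a pool satisfying (6). There are at most $e^{L\Gamma}$ dictionaries, each of size at most $e^L$, and a number $L_1\lesssim1$ with the following property. Every $a\in\mathcal A$ has weights $\theta(a)$ on one of these dictionaries such that $\|\theta(a)\|_1\le L_1$ and*
$$\widehat K_a\preceq H_{\theta(a)}+\frac Ln I,\qquad \mathrm{df}(H_{\theta(a)}[S])\lesssim\mathrm{df}(\widehat K_a[S])+1\quad\text{for all }S. \tag{7}$$

Generate the inputs as $n$ pairs, and let independent fair coins decide which member of each pair belongs to $X$. This does not change their law. Fix the dictionaries before the coins are tossed. In Steps 1–3, the inputs and the pool are held fixed.

**Step 1: the constraint extends to both halves.** For $1\le k\le n^2$, let $\Theta_k$ consist of the weights on any one dictionary that have at most $k$ nonzero entries, all multiples of $n^{-3}$, with sum at most $4L_1$. Then $\log|\Theta_k|\lesssim k+\Gamma$.

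For $\theta\in\Theta_k$, the diagonal entries of $H_\theta(H_\theta+\gamma I)^{-1}$ lie in $[0,4L_1/\gamma]$. Their sum over $X$ has mean $\mathrm{df}(H_\theta)/2$. By Lemma C.1(iii), inequality (5) and a union bound, we obtain the third event:
$$\mathrm{df}(H_\theta)\le4\,\mathrm{df}(H_\theta[X])+L(k+\Gamma)/\gamma\qquad(k\le n^2,\ \theta\in\Theta_k). \tag{8}$$

Now let $a$ be feasible in (2), and put $\theta=\theta(a)$ and $T=\mathrm{df}(H_\theta)\le 2n$. We claim $T\lesssim D$, and may assume $T\ge1$. Apply Lemma C.2 to the vectors $\sqrt{\theta_\psi}\psi$, with probabilities proportional to their leverage scores and $k=\lceil20T\log(64T)\rceil\lesssim T$ draws. This produces $k$-sparse weights $\theta'$ with $\mathbb EH_{\theta'}=H_\theta$ and $\mathbb E\|\theta'\|_1\le L_1$.

Each of the following fails with probability at most $1/4$, by that lemma, concavity of df and Markov's inequality:
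$$H_{\theta'}+\gamma I\preceq\tfrac32(H_\theta+\gamma I),\qquad \mathrm{df}(H_{\theta'}[X])\le4\,\mathrm{df}(H_\theta[X]),\qquad\|\theta'\|_1\le4L_1 .$$
Fix an outcome satisfying all three. The choice of probabilities gives $\operatorname{Tr}[H_{\theta'}(H_\theta+\gamma I)^{-1}]=T$ exactly, so $\mathrm{df}(H_{\theta'})\ge2T/3$.

Round $\theta'$ down into $\Theta_k$. This lowers the trace of $H_{\theta'}$ by at most 2. Then (8) yields
$$\tfrac23T-2\le16\,\mathrm{df}(H_\theta[X])+L(T+\Gamma)/\gamma .$$
By (3), the last term is at most $T/3+1$. Together with (7), this proves
$$\mathrm{df}(H_{\theta(a)})\lesssim D\quad\text{and}\quad\mathrm{df}(\widehat K_a)\lesssim D\qquad\text{for every feasible }a. \tag{9}$$

**Step 2: sparse approximation.** Let $f=\Phi_av$ be feasible, put $\theta=\theta(a)$, and let $B$ have columns $\sqrt{\theta_\psi}\psi$. By (7) and Lemma C.1(iv), $f=Bu+e$ with $|u|\le1$ and $|e|^2\lesssim1/n$.

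Append the row $\varepsilon^\top B$ to $B$, obtaining $\tilde B$. This adds a rank-one matrix to $B^\top B$, so $\mathrm{df}(\tilde B\tilde B^\top)\le\mathrm{df}(H_\theta)+1\lesssim D$. Lemma C.2 and Markov's inequality give weights $\theta'$ with at most $k_*\lesssim D$ nonzero entries such that
$$\|\theta'\|_1\le4L_1,\qquad\tilde B\tilde B^\top\preceq2\tilde B'\tilde B'^\top+\gamma I .$$
Here $B'$ and $\tilde B'$ are built from $\theta'$ in the same way, and $k_*$ is deterministic. By Lemma C.1(iv), some $g=\sqrt2B'u'$ with $|u'|\le1$ satisfies
$$|g-Bu|^2+\langle\varepsilon,g-Bu\rangle^2\le\gamma .$$
By Cauchy–Schwarz, the dictionary coefficients of $g$ have $\ell_1$ norm at most $\sqrt{8L_1}$. Rounding them toward zero to multiples of $n^{-3}$ moves $g$ by $\lesssim n^{-3/2}$.

Let $\mathcal G$ be the set of all $k_*$-sparse combinations, on any one dictionary, with coefficients in $n^{-3}\mathbb Z$ of $\ell_1$ norm at most $\sqrt{8L_1}$. It depends on neither the coins nor the noise, and $\log|\mathcal G|\lesssim D+\Gamma\le\gamma$. Since $|\varepsilon|^2\lesssim n$, every feasible $f$ has some $g\in\mathcal G$ with
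$$|f-g|^2\lesssim\gamma,\qquad|\langle\varepsilon,f-g\rangle|\lesssim\gamma. \tag{10}$$

**Step 3: uniform deviations.** Elements of $\mathcal G$ have entries $\lesssim1$, and $\|f^*\|_\infty\le1$. Inequality (5) for the coins and the sub-Gaussian tail bound for the noise give the fourth and fifth events. For all $g\in\mathcal G$ and $g_0\in\{0,f^*\}$,
$$|g-g_0|^2\le4|g-g_0|_X^2+L\gamma,\qquad|\langle\varepsilon,g-f^*\rangle|\le\tfrac18|g-f^*|_X^2+L\gamma .$$
By (10), every feasible $f$ therefore satisfies
$$|f-g_0|^2\lesssim|f-g_0|_X^2+\gamma,\qquad|\langle\varepsilon,f-f^*\rangle|\le\tfrac14|f-f^*|_X^2+L\gamma. \tag{11}$$

**Step 4: the fit on the pool.** Assume $d_*^\lambda\le D$, and let $\tilde a_k=\kappa\sigma^*(c_k)$. We have $K_{\tilde a}\preceq2K_*+2K_e$, where $K_e$ is the Gram matrix of $\sigma_{\tilde a}-\sigma^*$. Lemma 2.1 gives $\operatorname{Tr}K_e[X]\le\gamma$, so
$$\mathrm{df}(K_{\tilde a}[X])\le2d_*^\lambda+2 .$$
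By (6), $\mathrm{df}(\widehat K_{\tilde a}[X])\le 2D+3\le5D$. Thus $\tilde a$ is feasible.

Put $\tilde f(x)=\mathbb E_\mu[\sigma_{\tilde a}(w^\top x)v^*(w)]$. Cauchy–Schwarz gives $\|\tilde f-f^*\|_\infty\le\sqrt\lambda$ and $\tilde f\tilde f^\top\preceq K_{\tilde a}\preceq\widehat K_{\tilde a}+I$. By Lemma C.1(iv), there is a feasible $f_1$ with $|f_1-f^*|^2\lesssim\gamma$.

Optimality in (2) gives
$$|\hat f_0-f^*|_X^2\le|f_1-f^*|_X^2+2\langle\varepsilon,\hat f_0-f^*\rangle-2\langle\varepsilon,f_1-f^*\rangle .$$
The second inequality of (11) now gives $|\hat f_0-f^*|_X^2\lesssim\gamma$, and the first gives
$$|\hat f_0-f^*|^2\lesssim\gamma. \tag{12}$$

**Step 5: $\gamma'\lesssim\gamma$.** By feasibility, $\widehat K_{\hat a}[X]$ has at most $10D$ eigenvalues above $\gamma$. By (11), $|\Phi_{\hat a}v|_{X'}^2\lesssim|\Phi_{\hat a}v|_X^2+\gamma$ for all unit $v$. The min–max principle shows that all but at most $10D$ eigenvalues of $\widehat K_{\hat a}[X']$ are $\lesssim\gamma$.

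Each of these small eigenvalues $\nu$ satisfies $\nu\lesssim\gamma\cdot\nu/(\nu+\gamma)$. Their sum is therefore $\lesssim\gamma D$ by (9). For a suitable $L$, it follows that $\mathrm{df}_{L\gamma}(\widehat K_{\hat a}[X'])\le10D+D$, as required.

**Step 6: resampling.** Let $\Psi=s^{-1/2}\sigma_{\hat a}(X'W)Q$. Lemma C.2, with $T=22D$ and ridge $\gamma'$, gives the sixth event:
$$\widehat K_{\hat a}[X']\preceq2\Psi\Psi^\top+\gamma'I .$$
By Lemma C.1(iv), the minimum in line 5 of Algorithm 1 is at most $2\gamma'$. Hence $s|\hat v|^2\le2$, which gives $\|Q\hat v\|_1\le2$. With (12) and Step 5, we also get $|\hat f-f^*|_{X'}^2\lesssim\gamma$.

Now condition only on the pool and the first half. Then $X'$ is an independent sample, and $\hat f$ lies in the fixed class
$$\Big\{\sum_{j\le M}\beta_j\sigma_{\hat a}(w_j^\top\cdot):\ \|\beta\|_0\le s,\ \|\beta\|_1\le2\Big\}.$$
This class is bounded by 4 and has a $1/n$-net in the supremum norm of log-cardinality $\lesssim s$. Applying (5) on the net gives the seventh event, on which
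$$n\,\mathcal E(\hat f)\lesssim|\hat f-f^*|_{X'}^2+s\lesssim\gamma .$$
This proves (4).

**Step 7: the population condition.** Let $r$ be the number of $\lambda_i$ above $\lambda$. Split the feature map $x\mapsto\sigma^*(\cdot^\top x)\in L^2(\mu)$ along the top $r$ eigenvectors of its second-moment operator. This writes $K_*[X]$ as a PSD matrix of rank at most $r$ plus a PSD matrix whose diagonal entries are independent, lie in $[0,1]$ and have mean $\sum_{i>r}\lambda_i$. By (5), the eighth event is
$$d_*^\lambda\le r+\frac2\lambda\sum_{i>r}\lambda_i+\frac{C\Lambda}\gamma\le4\mathcal N(\lambda)+1.\qquad\square$$

### B.2 Proof of Theorem 3.5

Let $e_1,\dots,e_r$ be orthonormal under the input distribution. Suppose all functions $\alpha\sum_i\pm e_i$ are targets, and $\alpha^2\le1/n$. Changing one sign changes the law of the sample by Kullback–Leibler divergence $2n\alpha^2\le2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that, for some sign vector, a constant fraction of the signs is estimated wrongly in expectation. So the expected excess risk is at least a constant times $r\alpha^2$.

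For part 1, assume $\lambda_r>0$, and take the top eigenfunctions and $\alpha^2=\min(\lambda_r/r,1/n)$. By the singular value decomposition, each signed sum has the form (1), with $\mathbb Ev^{*2}=\sum_{i\le r}\alpha^2/\lambda_i\le1$.

For part 2, every element of $\mathcal S$ is a target. Divide $[-1,1]$ into $r$ equal intervals, and put a tent of height $1/r$ on each. Every signed sum of the tents lies in $\mathcal S$, and each tent has squared norm $\alpha^2=1/(3r^3)$. Taking $r=\lceil n^{1/3}\rceil$ proves the first claim.

For the second claim, every RFLAF lies in the span of the $N$ basis functions. With $r=2N$, the squared distance of a randomly signed sum from this span has mean at least $(r-N)\alpha^2=1/(24N^2)$. $\square$

## C TECHNICAL LEMMAS

### C.1 Standard Estimates

*Proof of Lemma 2.1.* Extend the grid to all $k\in\mathbb Z$ and put $\pi_k=\kappa B_k$, so that $\sigma_a=\sum_k\sigma(c_k)\pi_k$. Poisson summation gives
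$$\sum_k\pi_k(z)=1+2\sum_{j\ge1}e^{-2\pi^2j^2h^2/\Delta^2}\cos\frac{2\pi j(z+1)}\Delta .$$
We have $h^2/\Delta^2\ge\log(1/h)\ge 1$ and $1/\Delta\le Ch^{-2}$. So this sum is within $h$ of 1, and its derivative is bounded by $C$.

A Riemann sum differs from its integral by at most $\Delta$ times the total variation of the integrand. Hence $\sum_k\pi_k(z)|z-c_k|\le2h$ and $\sum_k\pi_k(z)|z-c_k|^2\le Ch^2$. It follows that $\|\sigma_a-\sigma\|_\infty\le3h=\sqrt\lambda$, that $\|\sigma_a\|_\infty\le2$, and that
$$|\sigma_a'(z)|\le\sum_k|\sigma(c_k)-\sigma(z)||\pi_k'(z)|+\Big|\sum_k\pi_k'(z)\Big|\le C .$$
Also $\|a\|_1\le(N-2)\kappa\le1/h$. Finally, for $|z|\ge2$,
$$|\sigma_a(z)|+|\sigma_a'(z)|\le Ch^{-3}|z|e^{-(|z|-1)^2/2h^2}\le Ce^{-|z|}.\qquad\square$$

**Lemma C.1.** *Let $K,K'$ be PSD.*

*(i) The function df is monotone, concave and subadditive. It satisfies $\mathrm{df}(tK)\le t\,\mathrm{df}(K)$ for $t\ge1$, and $|\mathrm{df}(K)-\mathrm{df}(K')|\le\|K-K'\|_{\rm tr}/\gamma$.*

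*(ii) For every orthogonal projection $P$, $\mathrm{df}(K)\le\operatorname{rank}P+\operatorname{Tr}[(I-P)K]/\gamma$. For some $P$, the right side is at most $2\,\mathrm{df}(K)$.*

*(iii) $\sum_{i\in S}[K(K+\gamma I)^{-1}]_{ii}\le\mathrm{df}(K[S])\le\mathrm{df}(K)$.*

*(iv) If $ff^\top\preceq BB^\top+\zeta I$ with $\zeta>0$, then $f=Bu+e$ with $|u|^2+|e|^2/\zeta\le1$.*

*Proof.* (i) The map $x\mapsto x/(x+\gamma)$ is operator monotone and operator concave, and vanishes at zero. Subadditivity follows from $\operatorname{Tr}[K(K+K'+\gamma I)^{-1}]\le\mathrm{df}(K)$. The last claim follows from $K\preceq K'+|K-K'|$.

(ii) Use Ky Fan's principle. For the second claim, project onto the eigenvalues above $\gamma$.

(iii) Use $(K+\gamma I)^{-1}[S]\succeq(K[S]+\gamma I)^{-1}$ and eigenvalue interlacing.

(iv) With $z=(BB^\top+\zeta I)^{-1}f$, take $u=B^\top z$ and $e=\zeta z$. Then $|u|^2+|e|^2/\zeta=f^\top z\le1$. $\square$

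**Lemma C.2 (Leverage sampling; Avron et al., 2017).** *Let $H=\sum_jb_jb_j^\top$, $\gamma>0$ and $T\ge1$. Let $q$ be a probability vector with $q_j\ge b_j^\top(H+\gamma I)^{-1}b_j/T$. Let $H'$ be the average of $k\ge20T\log(16T/\delta)$ independent copies of $b_jb_j^\top/q_j$, with $j\sim q$. With probability at least $1-\delta$,*
$$\tfrac12(H+\gamma I)\preceq H'+\gamma I\preceq\tfrac32(H+\gamma I).$$

*Proof.* We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Section 7.3), in the form given by Avron et al. Suppose $Y$ is symmetric, $\|Y\|\le T$, $\mathbb EY^2\preceq V$, and $t\ge\sqrt{\|V\|/k}+2T/(3k)$. Then an average of $k$ independent copies deviates from $\mathbb EY$ by at least $t$ with probability at most
$$8\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{kt^2/2}{\|V\|+2Tt/3}\Big).$$
Take $t=1/2$, $Y=(H+\gamma I)^{-1/2}b_jb_j^\top(H+\gamma I)^{-1/2}/q_j$ and $V=T(H(H+\gamma I)^{-1}+e_1e_1^\top)$. Then $T\le\|V\|\le2T$ and $\operatorname{Tr}V\le T(T+1)$. The bound is at most $16Te^{-3k/(56T)}\le\delta$. $\square$

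**Lemma C.3.** *Let $p$ be a complex polynomial of degree at most $m$, let $\|p\|=\max_{[-1,0]}|p|$, and let $J\ge8m^2$ be an integer. Then $|p(z)-p(0)|\le(e^{2m^2|z|}-1)\|p\|$ for all $z\in\mathbb C$. Moreover, $\|p\|$ is at most each of*
$$2\max_{0\le i\le J}|p(-i/J)|,\qquad\frac{32m^2}{J+1}\sum_{i=0}^J|p(-i/J)|,\qquad16m^2\int_{-1}^{-1/(8m^2)}|p| .$$

*Proof.* Markov's polynomial inequality gives $\|p'\|\le2m^2\|p\|$. Iterating it in the Taylor series at 0 proves the first claim. It also shows that $|p|\ge\|p\|/2$ on a subinterval of length $1/(4m^2)$. This subinterval contains at least $J/(8m^2)$ grid points, and at least half of it lies in the domain of integration. $\square$

### C.2 Stability of the Effective Dimension under Dilation

Set $m=\lceil10\log_2n\rceil$, $\xi=2n2^{-m}\le2n^{-9}$ and $t_0=1/(100m^2)$. Let $R$ be a correlation matrix of order at most $2n$. Write $\circ$ for the entrywise product, with $R^{\circ0}$ the all-ones matrix. By Schur's product theorem, $U\mapsto U\circ R^{\circ k}$ preserves the PSD order. It also fixes $I$ and preserves the trace.

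Partition $\{0,\dots,n^4\}$ into *blocks*, treating each parity separately. A block with first element $k_0$ has $J=\lfloor k_0/4\rfloor$ and consists of the numbers $k_0+2i\le n^4$ with $0\le i\le t_0J$. There are $O(m^2\log n)\lesssim1$ blocks. Call a block *long* if $J\ge100m^2$. All other blocks are singletons.

For a long block, the function $t\mapsto\operatorname{sgn}(R_{jl})^{k_0}|R_{jl}|^{k_0+2Jt}$ is analytic and bounded by 1 on $|t|\le2$. We take it to be zero if $R_{jl}=0$. Let $R(t)$ be the matrix of its Taylor polynomials of degree $m$ at zero. Cauchy's estimates give, for every $U$ with entries in $[-1,1]$,
$$\|U\circ R(i/J)-U\circ R^{\circ(k_0+2i)}\|\le\xi\qquad(|i|\le J). \tag{13}$$

**Lemma C.4.** *For every orthogonal projection $P$, there is an orthogonal projection $P'$ with $\operatorname{rank}P'\lesssim\operatorname{rank}P$ such that*
$$I-P'\preceq8\,(I-P)\circ R^{\circ k}+32\xi^2I\qquad(0\le k\le n^4).$$

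*Proof.* Put $r=\operatorname{rank}P$ and $P_k=P\circ R^{\circ k}$. Then $0\preceq P_k\preceq I$ and $\operatorname{Tr}P_k=r$.

Fix a block. If it is long, let $A(t)=P\circ R(t)$, so that $A(0)=P_{k_0}$. Apply Lemma C.3 to the bilinear forms of $A(t)$. With (13), this gives $\|A(t)\|\le3$ on $[-1,0]$, and
$$\|A(t)-A(0)\|\le3(e^{0.04}-1)<\tfrac14\qquad(t\in\mathbb C,\ |t|\le2t_0).$$
For any other block, let $A(t)\equiv P_{k_0}$. In both cases, each $k$ in the block has some $t\in[0,t_0]$ with $\|A(t)-P_k\|\le\xi$.

Let $\Pi$ project onto the eigenvectors of $P_{k_0}$ with eigenvalue above $1/4$. Its rank is at most $4r$, and $\|(I-\Pi)A(t)\|\le1/2$ for $|t|\le2t_0$. Hence
$$F(t)=\big(I-(I-\Pi)A(t)\big)^{-1}=\sum_{l\ge0}F_lt^l$$
is analytic on that disc, with $\|F(t)\|\le2$ and $\|F_l\|\le2(2t_0)^{-l}$. Let $V$ be the span of the ranges of $F_0\Pi,\dots,F_m\Pi$. Its dimension is at most $4r(m+1)$.

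Every vector $b$ satisfies
$$b=F(t)(I-A(t))b+F(t)\Pi A(t)b .$$
Take the $t$ corresponding to $k$. The first term has norm at most $2|(I-P_k)b|+2\xi|b|$. Truncating the series shows that the second term is within $4\cdot2^{-m}|b|\le2\xi|b|$ of $V$. Since $(I-P_k)^2\preceq I-P_k$,
$$\operatorname{dist}(b,V)^2\le8\,b^\top(I-P_k)b+32\xi^2|b|^2 .$$
Let $P'$ project onto the sum of the spaces $V$ over all blocks. $\square$

Now let $\mu$ be a Gaussian scale mixture. For $a\in\mathcal A$ and any at most $2n$ inputs, define
$$K(\eta)_{ij}=\mathbb E_\mu[\sigma_a(e^\eta w^\top x_i)\,\sigma_a(e^\eta w^\top x_j)].$$

**Lemma C.5.** *There is a single orthogonal projection $P'$ such that, for all $\eta\in[-1,0]$,*
$$\operatorname{rank}P'+\operatorname{Tr}[(I-P')K(\eta)]/\gamma\lesssim\mathrm{df}(K(0))+1 .$$

*Proof.* Write $w=\varrho Ag$ and $A^\top x_i=r_iu_i$, with $r_i\ge0$ and unit vectors $u_i$. Let $R_{ij}=u_i^\top u_j$. Choose $P$ for $K(0)$ by the second claim of Lemma C.1(ii), and choose $P'$ by Lemma C.4. It suffices to prove
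$$\operatorname{Tr}[(I-P')K(\eta)]\lesssim\operatorname{Tr}[(I-P)K(0)]+1. \tag{14}$$
With $P$ and $P'$ fixed, we prove (14) conditionally on $\varrho$ and then average. So we may absorb $\varrho$ into the $r_i$.

Let $G\sim N(0,1)$. Let $\beta_k^\eta(i)$ be the $k$-th coefficient of $\sigma_a(e^\eta r_iG)$ in the orthonormal Hermite basis. Mehler's formula gives, for symmetric $U$,
$$\operatorname{Tr}[UK(\eta)]=\sum_{k\ge0}(\beta_k^\eta)^\top(U\circ R^{\circ k})\beta_k^\eta,\qquad\sum_k|\beta_k^\eta|^2\le8n. \tag{15}$$

We need two facts about these coefficients. For $r=e^\eta r_i>0$, Lemma 2.1 gives
$$\sum_k\beta_k^\eta(i)^2=\mathbb E\sigma_a(rG)^2\le C/r,\qquad\sum_kk\,\beta_k^\eta(i)^2=r^2\mathbb E\sigma_a'(rG)^2\le Cr .$$
Since $\min(1/r,r/n^4)\le n^{-2}$, and the case $r=0$ is trivial,
$$\sum_{k>n^4}|\beta_k^\eta|^2\le C/n. \tag{16}$$

Next, for every PSD $U$, every $k_0$ and every $\eta\le0$,
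$$\sum_{k\ge k_0}(\beta_k^\eta)^\top U\beta_k^\eta\le e^{-\eta}\sum_{k\ge k_0}(\beta_k^0)^\top U\beta_k^0. \tag{17}$$
It is enough to check $U=bb^\top$. With $F(z)=\sum_ib_i\sigma_a(r_iz)$, the left side equals $\min_p\mathbb E(F-p)^2(e^\eta G)$, over polynomials of degree below $k_0$. The density of $e^\eta G$ is at most $e^{-\eta}$ times that of $G$, which proves (17).

Fix a block. If it is long, let $U$ be the average of $(I-P')\circ R^{\circ(k_0-2i)}$ over $0\le i\le J$. Otherwise let $U=(I-P')\circ R^{\circ k_0}$. In both cases $0\preceq U\preceq I$, and
$$(I-P')\circ R^{\circ k}\preceq64m^2U+65m^2\xi I\qquad(k\text{ in the block}). \tag{18}$$
For a long block, (18) follows from (13) and Lemma C.3 applied to $p(t)=b^\top((I-P')\circ R(t))b$. For the other blocks it is immediate.

For $k'\le k_0\le k\le n^4$, take Lemma C.4 at exponent $k-k'$ and multiply entrywise by $R^{\circ k'}$. Averaging over the exponents $k'$ that define $U$ gives
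$$U\preceq8\,(I-P)\circ R^{\circ k}+32\xi^2I\qquad(k_0\le k\le n^4). \tag{19}$$

Apply (18), then (17), and then (19) together with (15) and (16):
$$\begin{aligned}
\sum_{k\in\text{block}}(\beta_k^\eta)^\top\big((I-P')\circ R^{\circ k}\big)\beta_k^\eta
&\lesssim\sum_{k\ge k_0}(\beta_k^\eta)^\top U\beta_k^\eta+1\\
&\lesssim\sum_{k\ge k_0}(\beta_k^0)^\top U\beta_k^0+1\ \lesssim\ \operatorname{Tr}[(I-P)K(0)]+1 .
\end{aligned}$$
Summing over the blocks, and using (16) for $k>n^4$, proves (14). $\square$

### C.3 Proof of Proposition B.1

**Arbitrary $\mu$.** The set $\mathcal A$ has an $n^{-2}$-net in $\ell_1$ of log-cardinality $\lesssim N$. For each net point $a'$, use the dictionary $\{(\sigma_{a'}(w_j^\top x_i)/2)_i:j\le M\}$ with weights $4/M$. Then $H_\theta=\widehat K_{a'}$. If $a'$ is nearest to $a$, the matrix $\widehat K_a-H_\theta$ is negligible, and (7) follows.

**Gaussian scale mixtures.** We construct a single dictionary in four steps.

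*Averaging over dilations.* Put $\omega=1/(32m^3)$, and define
$$\phi_j(\eta)=e^{-(\eta+j\omega)^2/2\omega^2}\quad(m\le j\le8m^3),\qquad\rho=\sum_j\phi_j^2,\qquad\overline K_a=\int\rho(\eta)K(\eta)\,d\eta .$$
Then $\int\rho\le1$, and $\rho\ge1/2$ on $[-1/4,-1/(32m^2)]$. The mass of $\rho$ outside $[-1,0]$ is at most $e^{-m^2}\le1/n$, while $\operatorname{Tr}K(\eta)\le8n$. Apply Lemma C.5 to the inputs in $S$, and then Lemma C.1(ii), to obtain
$$\mathrm{df}(\overline K_a[S])\lesssim\mathrm{df}(K_a[S])+1\qquad\text{for every }S. \tag{20}$$

*The average dominates the kernel.* Given $\varrho$, the pair $(w^\top x_i,w^\top x_j)$ has the law of $(b^\top g,b'^\top g)$ for a standard Gaussian $g\in\mathbb R^2$. Hence $K(\eta)_{ij}$ is an average of integrals
$$\int_{\mathbb R^2}\sigma_a(b^\top z)\,\sigma_a(b'^\top z)\,\frac{e^{-2\eta}}{2\pi}\exp\big(-e^{-2\eta}|z|^2/2\big)\,dz .$$
These are analytic for complex $|\eta|\le1/2$, with modulus at most $4/\cos1<8$.

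For a real unit vector $u$, the function $t\mapsto u^\top K(t/4)u$ is therefore within $8\xi$ of its Taylor polynomial of degree $m$ on $[-1,0]$. It is also nonnegative there. The integral bound of Lemma C.3 gives
$$u^\top K(0)u\le64m^2\int_{-1/4}^{-1/(32m^2)}u^\top K(\eta)u\,d\eta+128m^2\xi .$$
Consequently,
$$K_a\preceq128m^2\,\overline K_a+I/n. \tag{21}$$

*Separating frequencies.* The matrices $\overline K_a$ depend on $\mu$ only through the means of the $4n^2N^2$ bounded functions
$$w\mapsto\int\rho(\eta)B_k(e^\eta w^\top x_i)B_l(e^\eta w^\top x_{i'})\,d\eta .$$
The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, one probability measure $\nu$ with at most $4n^2N^2+1$ atoms reproduces $\overline K_a$ for every $a$.

Define
$$g_{a,j,\tau}(z)=\int\sigma_a(e^\eta z)\,\phi_j(\eta)\,e^{-\mathrm i\tau\eta}\,d\eta .$$
Plancherel's identity gives
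$$(\overline K_a)_{ii'}=\frac1{2\pi}\sum_j\mathbb E_{w\sim\nu}\int\operatorname{Re}\Big[g_{a,j,\tau}(w^\top x_i)\,\overline{g_{a,j,\tau}(w^\top x_{i'})}\Big]d\tau. \tag{22}$$
We have $|z\sigma_a'(z)|\le C$ and $\int(\phi_j+|\phi_j'|)\le C$. Integration by parts thus gives $\|g_{a,j,\tau}\|_\infty\le C_1/(1+|\tau|)$, with $C_1$ absolute. The range $|\tau|>n^2$ therefore contributes a negligible matrix to (22).

Put $\chi_{a,j,\tau}=(1+|\tau|)g_{a,j,\tau}/C_1$, so that $|\chi_{a,j,\tau}|\le1$. The rest of (22) is a nonnegative mixture of matrices $\psi\psi^\top$, where $\psi$ is the real or imaginary part of $(\chi_{a,j,\tau}(w^\top x_i))_i$. The total weight of the mixture is $\lesssim\sum_j\int(1+|\tau|)^{-2}d\tau\lesssim1$.

*One dictionary for all activations.* Write $g=g_{a,j,\tau}$. Lemma 2.1 gives $|g(z)-g(0)|\le Cn^{-4}$ for $|z|\le n^{-4}$, and $|g(z)|\le Cn^{-4}$ for $|z|\ge n^4$. In the remaining range, a change of variables gives
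$$g(\pm e^y)=e^{\mathrm i\tau y}G_\pm(y),\qquad G_\pm(y)=\int\sigma_a(\pm e^\eta)\,e^{-\mathrm i\tau\eta}\,\phi_j(\eta-y)\,d\eta .$$
The functions $G_\pm$ are entire and bounded by $C$ on $|\operatorname{Im}y|\le2\omega$, uniformly in $a$, $j$ and $\tau$.

Cover $[-4\log n,4\log n]$ by $O(\omega^{-1}\log n)\lesssim1$ intervals of radius $\omega$. On the interval centered at $y_0$, expand $G_\pm$ in powers of $(y-y_0)/\omega$. The coefficients are bounded by $C$, and the error after degree $m$ is at most $C2^{-m}$.

For $|\tau|\le n^2$, record $\tau$, $g(0)$ and all these coefficients up to degree $m$, each to precision $n^{-4}$. A record consists of $\lesssim1$ numbers with polynomially many possible values, so there are at most $e^L$ records. If two triples $(a,j,\tau)$ have the same record, their functions $g$ differ uniformly by $\lesssim n^{-4}$. Their functions $\chi$ then differ by $\lesssim n^{-2}$.

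Choose one representative $\chi$ for each record. Let the dictionary consist of the real and imaginary parts of $(\chi(w^\top x_i))_i$, over all representatives and all atoms $w$ of $\nu$. Its size is at most $e^L$.

Replacing each function in the mixture by its representative changes the matrix negligibly. So for every $a$ there are weights with $\|\theta(a)\|_1\lesssim1$ such that $H_{\theta(a)}-128m^2\overline K_a$ is negligible. Combining this with (6), (20) and (21) proves (7). $\square$
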